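# Limits of Balancing Head and Tail Sharpness through Full-Batch Class-Wise SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

On long-tailed data, variants of Sharpness-Aware Minimization (SAM) such as ImbSAM and SSE-SAM give head and tail classes separate perturbations. Plain SAM is known to lower a simple top Hessian eigenvalue as it drifts along a valley of minimizers. We ask how far this guarantee extends to separate perturbations. We consider all full-batch, memoryless, constant-step rules whose perturbations combine the head and tail gradients with smooth rotation-invariant coefficients. We study them in slowly varying valleys of common minimizers with at least 12 curved directions.

Suppose such a rule settles into a stable sign-alternating two-cycle, as SAM does. We prove that any sharpness measure it never increases is locally a function of one eigenvalue of the total, the head or the tail Hessian. A new rule, Re-Centered SAM, attains all three cases. For ImbSAM and for each stage of SSE-SAM, no such measure exists. Moreover, no stable cycle of any period with nonzero drift can guarantee to lower a positively weighted sum of the head and tail top eigenvalues. Finally, we construct four-dimensional valleys, with almost proportional head and tail Hessians, on which ImbSAM and SSE-SAM raise all three top eigenvalues by any prescribed factor while SAM lowers them.

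## 1 Introduction

In many classification problems a few head classes supply most of the training data. A model trained on such data tends to generalize poorly on the remaining tail classes. One remedy is to seek flat minima with Sharpness-Aware Minimization (SAM) (Foret et al. 2021; Rangwani et al. 2022).

The single perturbation of SAM can be dominated by the head classes, so later methods perturb groups of classes separately. ImbSAM (Y. Zhou et al. 2023) perturbs only the tail. CC-SAM (Z. Zhou et al. 2023) gives every class its own radius. SSE-SAM (Lyu et al. 2025) perturbs both head and tail in a first stage and only the tail in a second.

Lyu et al. base their design on a generalization bound (their Thm. 6) that contains the training loss and a sharpness term governed by the top Hessian eigenvalue. In their account, escaping saddles lowers the loss, and the subsequent motion among minima lowers the sharpness term. The second step relies on a theorem about plain SAM (Wen, Ma, and Li 2023). They also remark that it looks difficult to serve both groups with a single objective. This leaves a basic question: *which notions of sharpness can class-wise perturbations be guaranteed to lower?*

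We study this question for a whole family of rules at once. A rule in the family is full-batch and memoryless, has a constant step size, and perturbs each of $K$ groups by a combination of the group gradients. The coefficients may be any smooth functions of the group losses and of the inner products of their gradients. We run the rule in a slowly varying valley of common minimizers with $n$ curved directions. It oscillates across the valley, and the oscillation moves it along the valley. By a sharpness measure we mean a continuous, rotation-invariant function of the group Hessians that is nowhere locally constant.

Our contributions are the following.

- **A classification.** Let $n\ge 6K$, and let the oscillation be a stable sign-alternating two-cycle. A sharpness measure that never increases must be locally a function of one eigenvalue of an *unweighted* sum of some of the group Hessians (Thm. 2). For ImbSAM, CC-SAM and each stage of SSE-SAM, there is no such measure (Cor. 3).
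- **An impossibility result for every period.** For two groups and $n\ge12$, no stable cycle with nonzero drift descends a positively weighted sum of the two top eigenvalues. The same holds for the top eigenvalue of a sum of the two Hessians with unequal positive weights (Thm. 4).
- **An example for SSE-SAM.** The flattening guarantee survives when the head and tail Hessians are proportional (Prop. 6). Arbitrarily close to this case, SSE-SAM can multiply the head, tail and total sharpness by any prescribed factor. This holds whenever the head radius is at most the tail radius, for all but countably many transition points (Thm. 7).
- **A matching rule.** Re-Centered SAM attains every subset of groups that the classification allows. It needs a simple top eigenvalue and a step size at which gradient descent is stable (Thm. 8).

## 2 Related Work

We review the closest results and then fix notation.

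### Long-tail Learning

Rangwani et al. (2022) linked poor tail performance to the curvature of class-wise losses. ImbSAM, CC-SAM, SSE-SAM and Focal-SAM (Li et al. 2025) aim to control this curvature group by group. Li et al. observe in experiments that ImbSAM flattens the tail and sharpens the head. The generalization bounds in this line of work identify sharpness terms that one would like to be small. We ask which such terms the iteration can be guaranteed to decrease.

### Smoothness Regularization Methods

Bartlett, Long, and Bousquet (2023) showed that SAM on a convex quadratic converges to a two-cycle along the top eigenvector. They also showed that this oscillation produces a drift that lowers the top eigenvalue. Wen, Ma, and Li (2023) proved that, for small step size and radius and under an eigengap, full-batch SAM follows the gradient flow of that eigenvalue along a manifold of minimizers. With batch size one they obtain the trace.

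These are the closest results to ours, and we take the picture of oscillation and drift from them. They identify the measure for a given algorithm, whereas we restrict the possible measures over a family of algorithms. Tahmasebi et al. (2024) target very general functions of the Hessian with random perturbations, which lie outside our family.

### Drift along Minimizers

Li, Wang, and Arora (2022) analyze SGD near minimizers by separating fast and slow motion. Their paper and Damian, Ma, and Lee (2021) give noise covariances for which the drift of SGD is not the gradient of a regularizer. Our rules are deterministic and generate their own oscillation. One step of our proof follows the accessibility idea of Carathéodory (1909): no quantity can be monotone and nonconstant on a set of states that can all be reached from one another.

### Notation

The loss is $\mathcal L=\sum_{k=1}^K\mathcal L_k$ with $K\ge2$. For $K=2$ the indices are $\mathrm h$ (head) and $\mathrm t$ (tail). A *tuple* $\mathbf H=(H_1,\dots,H_K)$ consists of positive definite $n\times n$ matrices. We write $H_A=\sum_{k\in A}H_k$, $\mathcal L_A=\sum_{k\in A}\mathcal L_k$ and $H=\sum_kH_k$. An orthogonal matrix acts by $R\mathbf HR^\top=(RH_kR^\top)_k$. Norms and inner products are Euclidean or Frobenius, and $a\wedge b=ab^\top-ba^\top$.

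## 3 Preliminary

### Class-Wise Perturbation Rules

Fix a step size $\eta>0$. A **rule** is an update
$$
w^+=w-\eta\sum_k\nabla\mathcal L_k(w+\epsilon_k),\qquad \epsilon_k=\sum_jc_{kj}\nabla\mathcal L_j(w). \tag{1}
$$
The coefficients $c_{kj}$ are smooth functions, on an open domain, of the numbers $\mathcal L_i(w)$ and $\langle\nabla\mathcal L_i(w),\nabla\mathcal L_l(w)\rangle$. They may depend on $\eta$ and on the class sizes. The family contains the full-batch forms of the following methods.

| Method | Perturbations |
|---|---|
| SAM | $\epsilon_k=\rho\nabla\mathcal L/\lVert\nabla\mathcal L\rVert$ |
| ImbSAM | $\epsilon_{\rm h}=0,\quad \epsilon_{\rm t}=\rho_{\rm t}\nabla\mathcal L_{\rm t}/\lVert\nabla\mathcal L_{\rm t}\rVert$ |
| CC-SAM | $\epsilon_k=\rho_k\nabla\mathcal L_k/\lVert\nabla\mathcal L_k\rVert$, with class weights absorbed into $\mathcal L_k$ |
| SSE-SAM, either stage | $\epsilon_k=\rho_k\nabla\mathcal L_k/\lVert\nabla\mathcal L\rVert$ |

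We take SSE-SAM from Algorithm 1 of Lyu et al. In a run of $T$ steps, it sets $\rho_{\rm h}=0$ from step $\gamma T$ on. All radii are positive, except that $\rho_{\rm h}$ may be zero.

### Geometric Measurement of Flattening

A **valley** is a smooth curve of tuples $\mathbf H(s)$. For a small $\delta>0$ it defines the losses
$$
\mathcal L_k(x,y)=\tfrac12\,y^\top H_k(\delta x)\,y,\qquad w=(x,y)\in\mathbb R\times\mathbb R^n. \tag{2}
$$
Every point $(x,0)$ minimizes all group losses. We write $s=\delta x$. For bounded $s$ and $y$,
$$
\nabla^2\mathcal L_k(x,y)=\operatorname{diag}(0,H_k(s))+O(\delta). \tag{3}
$$
The sharpness term of Lyu et al. is therefore a constant multiple of $\lambda_{\max}(H(s))$, up to $O(\delta)$. For the methods in the table, rescaling $w$ shows that $\delta\to0$ is the same as shrinking the radii on a fixed loss.

Applying a rule to the fixed quadratics $\frac12y^\top H_ky$ gives the **frozen map**
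$$
F(y)=y-\eta\sum_kH_kp_k(y),\qquad p_k(y)=y+\epsilon_k(y).
$$
This map is odd, and it commutes with a simultaneous rotation of $y$ and $\mathbf H$.

A **stable cycle** is a periodic orbit $y^1,\dots,y^P$ of $F$ for which $D(F^P)(y^1)$ has spectral radius below one. Its basin is the set of points whose orbits converge to it. We put
$$
\Sigma_k=\frac1P\sum_{i=1}^Pp_k(y^i)p_k(y^i)^\top .
$$
A stable cycle is **bouncing** if it has the form $\{y,-y\}$ with $y\neq0$. In that case $\Sigma_k=p_kp_k^\top$ and
$$
\sum_kH_kp_k=\frac2\eta\,y. \tag{4}
$$

Given a continuous choice of stable cycles along a valley, define the **drift**
$$
V(s)=-\sum_k\langle\Sigma_k(s),H_k'(s)\rangle .
$$
A standard averaging argument shows that the drift governs the actual iterates.

**Proposition 1.** *Let $\bar s$ solve $\dot{\bar s}=V(\bar s)$ on $[0,\tau]$, where $\tau>0$. Run (1) on (2) for $T$ steps. Suppose that, as $\delta\to0$, we have $\eta\delta^2T/2\to\tau$ and $\delta x_0\to\bar s(0)$, and $y_0$ tends to a point in the basin of the cycle at $\bar s(0)$. Then $\delta x_T\to\bar s(\tau)$, and the distance from $y_T$ to the cycle at $\bar s(\tau)$ tends to zero.*

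By the implicit function theorem, a stable cycle continues smoothly over a small open ball $U$ of tuples, and the continuation is unique among nearby orbits of the same period. Rotation extends it to the tuples $R\mathbf HR^\top$ with $\mathbf H\in U$. We call this family a **branch**. The continuation of a bouncing cycle is bouncing.

A **sharpness measure** is a continuous function $\Psi$ of the tuple that satisfies $\Psi(R\mathbf HR^\top)=\Psi(\mathbf H)$ and is constant on no nonempty open set. A rule **descends $\Psi$ on a branch** if $\Psi$ is nonincreasing along the solutions of $\dot s=V(s)$ in every valley $R(s)\mathbf G(s)R(s)^\top$ with $\mathbf G(s)\in U$. The ball $U$ may be arbitrarily small, so this asks only for a local guarantee.

### Roadmap

Sec. 4 proves limits that apply to every rule. Sec. 5 shows how large the failure can be for ImbSAM and SSE-SAM. Sec. 6 gives a rule that attains the limits, and Sec. 7 concludes. The proofs are in Appendix B.

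## 4 Analysis of Class-Wise Rules in Flattening Minima

### Limitation: A Bouncing Rule Can Descend Only One Eigenvalue

The coefficients in (1) are arbitrary functions, so one might expect to tune them to any trade-off between the groups. In fact the choice is discrete.

**Theorem 2.** *Let $n\ge6K$. Suppose a rule descends a sharpness measure $\Psi$ on a branch of bouncing cycles $\{y,-y\}$. Then there is a nonempty set $A\subseteq\{1,\dots,K\}$ such that, throughout the branch:*

1. *$y$ is an eigenvector of $H_A$, with an eigenvalue $\lambda$;*
2. *$p_k=\frac{2}{\eta\lambda}\,y$ for $k\in A$, and $p_k=0$ for $k\notin A$;*
3. *$\Psi$ is locally a nondecreasing function of $\lambda$.*

For head and tail groups, the only options are an eigenvalue of $H$, of $H_{\rm h}$ or of $H_{\rm t}$. **Each group enters with weight one or with weight zero.** The groups in $A$ must share one perturbation. Every other group must be evaluated exactly on the valley floor.

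The proof uses the *torque*
$$
\Theta=\sum_kp_k\wedge H_kp_k. \tag{5}
$$
If $\Theta\ne0$, twisting the valley around its axis pushes the iterate in either direction without changing any sharpness measure. Descent therefore forces $\Theta=0$ on an open set. We then vary the Hessians in ways that the rule cannot detect, and show that only the listed configurations keep the torque at zero.

Existing methods never move a group downhill, and this removes all but one option.

**Corollary 3.** *In Thm. 2, if $\langle\epsilon_k,\nabla\mathcal L_k\rangle\ge0$ for every $k$, then $A=\{1,\dots,K\}$. For $n\ge6K$, ImbSAM, CC-SAM and each stage of SSE-SAM descend no sharpness measure on any branch of bouncing cycles.*

### Limitation: Longer Cycles Do Not Balance Head and Tail

A rule with a longer cycle might serve the head on some steps and the tail on others. The next theorem excludes this for two natural ways of balancing the groups.

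**Theorem 4.** *Let $K=2$, $n\ge12$ and $a,b>0$. Let $\Psi$ be either*
$$
\text{(i)}\ \ a\lambda_{\max}(H_{\rm h})+b\lambda_{\max}(H_{\rm t}),\qquad\text{or}\qquad\text{(ii)}\ \ \lambda_{\max}(aH_{\rm h}+bH_{\rm t})\ \text{ with }a\ne b.
$$
*If a rule descends $\Psi$ on a branch of stable cycles of any period, then $\Sigma_{\rm h}=\Sigma_{\rm t}=0$ on that branch. Its drift is then zero in every valley of the branch.*

**Remark 5.** Measure (ii) can be lowered by running SAM on $a\mathcal L_{\rm h}+b\mathcal L_{\rm t}$, which reweights the descent step as well. Measure (i) remains out of reach under every constant positive reweighting, because Thm. 4 also applies to the reweighted losses. For the flattening phase, this gives a precise form to the difficulty that led Lyu et al. to use more than one objective.

## 5 Analysis of ImbSAM and SSE-SAM in Flattening Minima

### Advantage: Flattening Holds for Proportional Hessians

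Lyu et al. compare SAM and ImbSAM in the special case $H_{\rm t}=rH$ (their Prop. 5). In this case the guarantee for SAM carries over.

**Proposition 6.** *Let $H_{\rm t}(s)=rH(s)$ for a constant $r\in(0,1)$. Suppose that $\eta H(s)\prec2I$ and that the top eigenvalue of $H(s)$ is simple. Then ImbSAM and both stages of SSE-SAM have bouncing cycles whose drift is a negative multiple of $\frac{d}{ds}\lambda_{\max}(H(s))$.*

These cycles continue to nearby tuples, so the branches in Cor. 3 exist for both methods.

### Limitation: Arbitrary Sharpening Next to the Proportional Case

Cor. 3 treats each stage separately. We now defeat both stages with the same losses. The total loss has a simple top eigenvalue that increases along the valley, and we only adjust its division between head and tail.

**Theorem 7.** *Fix $\eta>0$, $r\in(0,\frac12)$ and $Q>1$. There are an increasing function $\ell$ and valleys with $n=3$, indexed by small $\nu>0$, such that*
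$$
H(s)=\ell(s)\operatorname{diag}(2,1,1),\qquad \sup_s\lVert H_{\rm t}(s)-rH(s)\rVert=O(\nu),
$$
*and the following holds. Take any radii $0\le\rho_{\rm h}\le\rho_{\rm t}$, any $\tau\ge\rho_{\rm t}^{-2}$, any $\gamma\in(0,1)$ outside a countable set depending on these, and almost any $w_0\in\mathbb R^4$. Let $T=\lceil2\tau/(\eta\delta^2)\rceil$. If $\nu$, and then $\delta$, are small enough for these choices, SSE-SAM satisfies*
$$
\lambda_{\max}\big(\nabla^2f(w_T)\big)>Q\,\lambda_{\max}\big(\nabla^2f(w_0)\big)\qquad\text{for each }f\in\{\mathcal L,\mathcal L_{\rm h},\mathcal L_{\rm t}\}.
$$
*The same holds for ImbSAM. On the same losses, SAM with radius $\rho_{\rm t}$ decreases all three quantities.*

The range $\rho_{\rm h}\le\rho_{\rm t}$ contains every setting reported by Lyu et al. Thus the flattening step in their account cannot be extended from proportional Hessians to all uniformly close ones, even with the loss of a constant factor.

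## 6 Re-Centered SAM (RC-SAM)

Thm. 2 shows what ImbSAM lacks. To flatten the tail alone, a bouncing rule must evaluate the head on the valley floor, whereas ImbSAM evaluates it at the current iterate. A rule does not know where the floor is. On the cycle, however, the distance to the floor is determined by the gradient norm.

Fix a nonempty set $A$ of groups and a radius $\rho>0$. One step of RC-SAM is as follows.

1. Compute $g=\lVert\nabla\mathcal L_A(w)\rVert$ and $u=\nabla\mathcal L_A(w)/g$.
2. Compute $\varphi(g)=\frac14\big(\eta g+\sqrt{\eta^2g^2+8\eta\rho g}\big)$.
3. Apply (1) with $\epsilon_k=\rho u$ for $k\in A$ and $\epsilon_k=-\varphi(g)u$ for $k\notin A$.

If $A$ contains all groups, this is SAM. If $A=\{\mathrm t\}$, it uses two tail gradients and one head gradient per step, as ImbSAM does.

**Theorem 8.** *Suppose that $\eta H\prec2I$ and that $\lambda=\lambda_{\max}(H_A)$ is simple, with unit eigenvector $v$. Then $\pm\frac{\eta\lambda\rho}{2-\eta\lambda}v$ is a bouncing cycle of RC-SAM, and in particular is stable. In every valley satisfying these conditions, its drift is*
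$$
V(s)=-\Big(\frac{2\rho}{2-\eta\lambda}\Big)^2\frac{d}{ds}\lambda_{\max}\big(H_A(s)\big).
$$

Hence RC-SAM descends $\lambda_{\max}(H_A)$, and every set $A$ in Thm. 2 occurs.

## 7 Conclusion

We have studied the flattening guarantees available to full-batch, memoryless class-wise rules. With a bouncing cycle and $n\ge6K$, a rule can descend only an eigenvalue of an unweighted sum of group Hessians, and RC-SAM attains every such sum. For two groups and $n\ge12$, longer stable cycles cannot descend either of two natural weighted measures unless their drift vanishes. ImbSAM and SSE-SAM inherit the guarantee of SAM for proportional Hessians, but can sharpen both groups by any factor arbitrarily close to that case.

## Appendix A: Limitations

- The results do not cover momentum, mini-batch noise, nonperiodic attractors or rapid alternation between rules. They also exclude updates that mix gradients of one group from several points, such as Focal-SAM.
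- The full classification is for bouncing cycles. For longer cycles we exclude only the measures in Thm. 4. We have not optimized the condition $n\ge6K$.
- The negative results are worst-case statements and do not contradict the experiments of Lyu et al. In Thm. 7 the deviation from proportionality is small, but its derivative in $s$ is large.
- For RC-SAM we prove local attraction to the cycle. We make no claim about global convergence or test accuracy.

## Appendix B: Omitted Proofs

### B.1 Proof of Prop. 1

Let $\Delta=\eta\delta^2/2$, and let $F_s$ be the frozen map at $\mathbf H(s)$. We have
$$
\nabla\mathcal L_k=\big(\tfrac\delta2y^\top H_k'(s)y,\;H_k(s)y\big).
$$
So the arguments of the coefficients $c_{kj}$ differ from their frozen values by $O(\Delta)$. The point $w+\epsilon_k$ has $s$-coordinate $s+O(\Delta)$ and $y$-coordinate $p_k(y)+O(\Delta)$. Uniformly on compact subsets of the domain,
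$$
y^+=F_s(y)+O(\Delta),\qquad s^+=s-\Delta\sum_kp_k(y)^\top H_k'(s)p_k(y)+O(\Delta^2). \tag{6}
$$

Take a compact interval $\mathcal I$ that contains $\bar s([0,\tau])$ in its interior. The cycle points $y^i(s)$ are smooth by the implicit function theorem. The powers of a compact family of matrices with spectral radii below one tend to zero uniformly. Hence some multiple $m$ of $P$ satisfies $\lVert D(F_s^m)(y^i(s))\rVert\le\frac14$ for all $i$ and all $s\in\mathcal I$. There is then a $\varrho>0$ such that $F_s^m$ at least halves the distance to $y^i(s)$ within the $\varrho$-ball around that point.

By the basin assumption and (6), the run comes within $\varrho/2$ of some $y^i(s)$ after a number of steps independent of $\delta$. During these steps $s$ moves by $O(\Delta)$. From then on, observe the run every $m$ steps. Let $s_j$ be its position and $e_j$ its distance to $y^i(s_j)$. While $s_j\in\mathcal I$ and $e_j\le\varrho$, (6) gives
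$$
e_{j+1}\le\tfrac12e_j+O(\Delta),\qquad s_{j+1}=s_j+m\Delta V(s_j)+O(\Delta e_j+\Delta^2).
$$
For small $\Delta$, the first inequality preserves $e_j\le\varrho$ and gives $e_j=O(2^{-j}+\Delta)$. The second recursion is Euler's method for $\dot s=V(s)$, with errors that sum to $O(\Delta)$ over $O(1/\Delta)$ observations. The discrete Grönwall inequality shows that $s_j-\bar s(jm\Delta)\to0$ uniformly. In particular, $s_j$ stays in $\mathcal I$. Applying (6) to the fewer than $m$ remaining steps proves both claims. $\square$

### B.2 Proof of Thm. 2 and Cor. 3

We begin with two lemmas. A **relation** in a subspace $W\subseteq\mathbb R^n$ is a vector $(z_1,\dots,z_K)\in W^K$ with $\sum_kH_kz_k\in W$. The relations in $W$ form a linear space.

**Lemma 9.** *Let $n\ge6K$. For almost every tuple, every subspace of dimension $d\in\{1,2\}$ has at most $d$ linearly independent relations. If $K=2$, the same holds for $d=3$.*

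We call these tuples **generic**.

*Proof.* Fix $W$ of dimension $d$ and a subspace $\mathcal Z\subseteq W^K$ of dimension $d+1$. As $H_k$ ranges over the symmetric matrices, its block from $W$ to $W^\perp$ is arbitrary. Together these blocks form an arbitrary linear map $W^K\to W^\perp$. The space $\mathcal Z$ consists of relations exactly when this map vanishes on $\mathcal Z$. This imposes $(d+1)(n-d)$ independent linear conditions on the tuple.

The pairs $(W,\mathcal Z)$ form a manifold of dimension $d(n-d)+(d+1)(Kd-d-1)$. If
$$
n-d>(d+1)(Kd-d-1),
$$
the exceptional tuples therefore lie in a smooth image of a manifold of lower dimension than the space of tuples. Such an image has measure zero. The condition reads $n>2K-3$ for $d=1$, $n>6K-7$ for $d=2$, and $n>11$ for $(d,K)=(3,2)$. $\square$

**Lemma 10.** *Under the assumptions of Thm. 2, $\Theta=0$ throughout $U$.*

*Proof.* Otherwise $\Theta$ is nowhere zero on some ball $U'\subseteq U$. Join any two tuples of $U'$ by a straight segment $\mathbf G(s)$, $0\le s\le1$. Let $p_k(s)$ and $\Theta(s)$ be the perturbed points and the torque at $\mathbf G(s)$. Define the skew-symmetric matrix
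$$
\Omega=-\Big(1+\sum_kp_k^\top G_k'p_k\Big)\frac{\Theta}{\lVert\Theta\rVert^2},
$$
and solve $R'=R\Omega$ with $R(0)=I$. The solution is orthogonal.

The valley $R\mathbf GR^\top$ has perturbed points $Rp_k$ and derivatives $R(G_k'+\Omega G_k-G_k\Omega)R^\top$. Since $p^\top(\Omega G-G\Omega)p=\langle\Omega,p\wedge Gp\rangle$, its drift is
$$
V=-\sum_kp_k^\top G_k'p_k-\langle\Omega,\Theta\rangle=1.
$$
Descent and rotation invariance give $\Psi(\mathbf G(1))\le\Psi(\mathbf G(0))$. Exchanging the endpoints shows that $\Psi$ is constant on $U'$, a contradiction. $\square$

**Proof of Thm. 2.**

*Step 1: the points $p_k$ outside $\mathbb Ry$ coincide.* Fix $\mathbf H\in U$, and suppose that $p_i,p_j\notin\mathbb Ry$ with $i\ne j$. For $e,f\perp y$ with $e\neq0$, the symmetric matrix
$$
E=\frac{fe^\top+ef^\top}{\lVert e\rVert^2}-\frac{\langle e,f\rangle\,ee^\top}{\lVert e\rVert^4}
$$
satisfies $Ey=0$ and $Ee=f$. Apply this to the projections of $p_i$ and $p_j$ onto $y^\perp$. For any $f\perp y$ we obtain symmetric matrices with
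$$
E_iy=E_jy=0,\qquad E_ip_i=f,\qquad E_jp_j=-f.
$$

Add $\theta E_i$ to $H_i$ and $\theta E_j$ to $H_j$, with $\theta\neq0$ so small that the tuple stays in $U$. The losses and gradients at $y$ do not change, so no $p_k$ changes. Equation (4) still holds. By local uniqueness, $\{y,-y\}$ is the cycle of the new tuple on the branch.

The torque changes by $\theta(p_i-p_j)\wedge f$, which must vanish by Lem. 10. This holds for every $f$ in the space $y^\perp$, whose dimension is at least two. Hence $p_i=p_j$.

*Step 2: at a generic tuple, every $p_k$ lies in $\mathbb Ry$.* Suppose that $S=\{k:p_k\notin\mathbb Ry\}$ is nonempty. By Step 1, $p_k=p$ for all $k\in S$. Write $p_k=\alpha_ky$ for $k\notin S$, and let $W=\operatorname{span}(y,p)$. Then
$$
0=\Theta=p\wedge H_Sp+y\wedge\sum_{k\notin S}\alpha_k^2H_ky .
$$
Apply this matrix to any $\xi\perp W$. The result is a combination of $p$ and $y$, and the coefficient of $p$ is $\langle H_Sp,\xi\rangle$. Hence $H_Sp\in W$, and $(\mathbf 1_{k\in S}\,p)_k$ is a relation in $W$.

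This relation is independent of all relations of the form $(c_ky)_k$. By Lem. 9, the latter form a space of dimension at most one. So all vectors of the form $\sum_kc_kH_ky$ that belong to $W$ lie on one line. Each $\epsilon_k=p_k-y$ is such a vector, by (1). The line is therefore $\mathbb R(p-y)$.

For $k\notin S$, the vector $\epsilon_k=(\alpha_k-1)y$ lies on this line, so $\alpha_k=1$. Put $z=\sum_{k\notin S}H_ky$. By (4), $z=\frac2\eta y-H_Sp\in W$, so $z$ also lies on the line. It follows that
$$
\Theta=p\wedge\Big(\frac2\eta y-z\Big)+y\wedge z=\frac2\eta\,p\wedge y-(p-y)\wedge z=\frac2\eta\,p\wedge y\ne0,
$$
a contradiction.

*Step 3: the nonzero weights are equal.* At a generic tuple we now have $p_k=\alpha_ky$ for every $k$. By (4), $(\alpha_ky)_k$ is a nonzero relation in $\mathbb Ry$. Since $\Theta=0$, $(\alpha_k^2y)_k$ is also a relation in $\mathbb Ry$. Lem. 9 gives a number $\alpha$ with $\alpha_k^2=\alpha\alpha_k$ for all $k$. Thus $\alpha_k\in\{0,\alpha\}$.

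For nonempty $A$, let $U_A$ be the set of tuples in $U$ at which $p_k=0$ outside $A$ and the $p_k$ with $k\in A$ equal a common multiple of $y$. These sets are closed in $U$. They are disjoint, because (4) forces the common multiple to be nonzero. Their union contains all generic tuples in $U$, so it equals $U$. As $U$ is connected, $U=U_A$ for one $A$. Now (4) reads $\alpha H_Ay=\frac2\eta y$, which proves claims 1 and 2.

*Step 4: the measure.* The function $\lambda=y^\top H_Ay/\lVert y\rVert^2$ is smooth on $U$. Since $y$ is an eigenvector, its differential is $y^\top(dH_A)y/\lVert y\rVert^2$, which is nonzero. By claim 2, every valley in $U$ has drift
$$
V=-\alpha^2\lVert y\rVert^2\,\frac{d\lambda}{ds}.
$$
Near any tuple of $U$, choose a coordinate cube with $\lambda$ as its first coordinate. If two points of the cube satisfy $\lambda(\mathbf H^1)<\lambda(\mathbf H^0)$, the coordinate segment from $\mathbf H^0$ to $\mathbf H^1$ has positive drift. Hence $\Psi(\mathbf H^1)\le\Psi(\mathbf H^0)$. By continuity this also holds when the two values of $\lambda$ are equal. This proves claim 3. $\square$

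**Proof of Cor. 3.** If $k\notin A$, then $\epsilon_k=-y$, so $\langle\epsilon_k,H_ky\rangle<0$. This proves the first statement.

Each listed method satisfies the sign condition. If it descended a sharpness measure, $y$ would be an eigenvector of $H$, and every $\epsilon_k$ would lie in $\mathbb Ry$. In each method some $\epsilon_k$ is a nonzero multiple of $H_ky$. So $y$ would also be an eigenvector of $H_k$. This gives two independent relations in $\mathbb Ry$, which is impossible at a generic tuple. $\square$

### B.3 Proof of Thm. 4

Suppose that $\Sigma=(\Sigma_{\rm h},\Sigma_{\rm t})$ is nonzero somewhere in $U$. It is then nonzero on an open set. Choose a generic tuple in this set at which the top eigenvalues appearing in $\Psi$ are simple. Near this tuple $\Psi$ is smooth, with $\nabla\Psi\ne0$.

If $\Sigma$ were not a positive multiple of $\nabla\Psi$, the direction $\mathbf E=\nabla\Psi/\lVert\nabla\Psi\rVert-\Sigma/\lVert\Sigma\rVert$ would satisfy
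$$
\langle\Sigma,\mathbf E\rangle<0<\langle\nabla\Psi,\mathbf E\rangle.
$$
In the valley $\mathbf H+s\mathbf E$, the drift at $s=0$ would be positive and would increase $\Psi$. Hence
$$
\Sigma=C\,\nabla\Psi\quad\text{for some }C>0. \tag{7}
$$

No cycle point has $p_{\rm h}=p_{\rm t}=0$, since such a point is fixed and would give $\Sigma=0$. In particular, no cycle point is zero. We repeatedly use the following consequence of (1).

$(\ast)$ If a subspace contains a cycle point $y$ and its perturbed point $p_k$, then $(c_{k\rm h}y,\,c_{k\rm t}y)$ is a relation in that subspace.

**Case (i).** Let $u_k$ be the unit top eigenvector of $H_k$. By (7), $\Sigma_k$ is a positive multiple of $u_ku_k^\top$. So at each cycle point $y$ we have $p_k=\beta_ku_k$ for some scalars $\beta_k$. The space $W=\operatorname{span}(y,u_{\rm h},u_{\rm t})$ has the relations $(u_{\rm h},0)$ and $(0,u_{\rm t})$. The vectors $u_{\rm h}$ and $u_{\rm t}$ are independent, by Lem. 9 with $d=1$.

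Suppose that $\dim W=3$. The two relations given by $(\ast)$ must be dependent, since otherwise $W$ would have four independent relations. So $\epsilon_{\rm h}=\beta_{\rm h}u_{\rm h}-y$ and $\epsilon_{\rm t}=\beta_{\rm t}u_{\rm t}-y$ are dependent. This forces $\beta_{\rm h}=\beta_{\rm t}=0$, which we have excluded.

Thus $\dim W=2$, and every relation in $W$ lies in $\mathbb Ru_{\rm h}\times\mathbb Ru_{\rm t}$. If $y$ lay on neither of these two lines, $(\ast)$ would give $c_{\rm hh}=c_{\rm ht}=0$. Then $y=p_{\rm h}\in\mathbb Ru_{\rm h}$, a contradiction.

By symmetry we may assume that some cycle point $y$ lies in $\mathbb Ru_{\rm h}$. Then $(\ast)$ gives $c_{\rm tt}=0$. So $p_{\rm t}=y+c_{\rm th}H_{\rm h}y$ lies on both lines and is zero. The next cycle point, $y-\eta H_{\rm h}p_{\rm h}$, again lies in $\mathbb Ru_{\rm h}$. By induction $p_{\rm t}=0$ around the whole cycle. Hence $\Sigma_{\rm t}=0$, contradicting (7).

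**Case (ii).** Let $u$ be the unit top eigenvector of $aH_{\rm h}+bH_{\rm t}$. By (7),
$$
\Sigma_{\rm h}=Ca\,uu^\top,\qquad\Sigma_{\rm t}=Cb\,uu^\top .
$$
So $p_k=\beta_ku$ at each cycle point. Every subspace containing $u$ has the relation $(au,bu)$.

Consider a cycle point $y\notin\mathbb Ru$. Lem. 9 for $\operatorname{span}(y,u)$ shows that the two relations given by $(\ast)$ are dependent. So $\beta_{\rm h}u-y$ and $\beta_{\rm t}u-y$ are dependent, and $\beta_{\rm h}=\beta_{\rm t}$. Since $\Sigma_{\rm h}\neq\Sigma_{\rm t}$, some cycle point must lie in $\mathbb Ru$.

Let $W=\operatorname{span}(u,H_{\rm h}u,H_{\rm t}u)$. Its dimension is at most two by the eigenvector equation, and at least two by Lem. 9. Every step $F(y)-y$ of the cycle lies in $W$, so the whole cycle lies in $W$. By Lem. 9, the relations in $W$ are spanned by $(u,0)$ and $(0,u)$. At a cycle point outside $\mathbb Ru$, $(\ast)$ would give $\epsilon_{\rm h}=0$ and hence $y=p_{\rm h}\in\mathbb Ru$. So the whole cycle lies in $\mathbb Ru$.

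At each cycle point, $(\beta_{\rm h}u,\beta_{\rm t}u)$ is now a relation in $\mathbb Ru$, and so is a multiple of $(au,bu)$. Therefore $\Sigma_{\rm h}$ and $\Sigma_{\rm t}$ are in the ratio $a^2:b^2$. They are also in the ratio $a:b$. This gives $a=b$, a contradiction. $\square$

### B.4 Proof of Thm. 8

The number $\varphi=\varphi(g)$ is the positive root of
$$
2\varphi^2=\eta g(\varphi+\rho). \tag{8}
$$
Note that $\eta\lambda<2$, because $H_A\preceq H$. Put $a=\eta\lambda\rho/(2-\eta\lambda)$, so that $\eta\lambda(a+\rho)=2a$. At $y=av$ we have $g=\lambda a$ and $u=v$, and (8) gives $\varphi=a$. Hence
$$
p_k=(a+\rho)v=\frac{2\rho}{2-\eta\lambda}v\quad(k\in A),\qquad p_k=0\quad(k\notin A).
$$
Equation (4) follows. The drift formula follows from $\frac{d}{ds}\lambda_{\max}(H_A)=v^\top H_A'v$.

It remains to prove stability. The frozen map is
$$
F(y)=y-\eta H(y-\varphi u)-\eta H_A(\varphi+\rho)u .
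$$
At $y=av$ we have $Dg=\lambda v^\top$ and $Du=(I-vv^\top)H_A/(\lambda a)$. Logarithmic differentiation of (8) gives
$$
\lambda\varphi'(g)=\frac{g\varphi'(g)}{\varphi}=\frac1{2-\varphi/(\varphi+\rho)}=\frac2{4-\eta\lambda}.
$$
So $M=D(\varphi u)$ is symmetric. It equals $2/(4-\eta\lambda)$ on $\mathbb Rv$ and $H_A/\lambda$ on $v^\perp$. Since $\lambda$ is simple, $0\prec M\prec I$.

Similarly, $Z=\eta H_AD\big((\varphi+\rho)u\big)$ equals $\eta\lambda M$ on $\mathbb Rv$ and $2M^2$ on $v^\perp$. Thus $Z$ is symmetric, commutes with $M$, and satisfies $0\preceq Z\preceq2M$.

The matrix $I-DF=\eta H(I-M)+Z$ is therefore similar to the symmetric matrix
$$
\eta(I-M)^{1/2}H(I-M)^{1/2}+Z .
$$
This matrix is positive definite and is strictly below $2(I-M)+2M=2I$. All eigenvalues of $DF(y)$ lie in $(-1,1)$. As $F$ is odd, $D(F^2)(y)=DF(y)^2$, so the cycle is stable. $\square$

### B.5 Proof of Prop. 6 and Thm. 7

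Write $r_{\rm t}=r$ and $r_{\rm h}=1-r$.

**Proof of Prop. 6.** When $H_k=r_kH$, the frozen map of SSE-SAM equals that of SAM with radius $\sum_k\rho_kr_k^2$. The frozen map of ImbSAM equals that of SAM with radius $r\rho_{\rm t}$. Thm. 8 with $A=\{\mathrm h,\mathrm t\}$ gives a bouncing cycle along the unit top eigenvector $v$. On this cycle $p_k=\alpha_kv$ with $\alpha_k\ne0$. Hence $V=-\big(\sum_kr_k\alpha_k^2\big)v^\top H'v$. $\square$

For the initial phase in Thm. 7 we use the following published result.

**Lemma 11** (Bartlett, Long, and Bousquet 2023, Thm. 2). *Consider a positive definite quadratic whose top eigenvalue $\lambda$ is simple, with unit eigenvector $v$. Let $\rho>0$ and $0<\eta<1/(2\lambda)$. Started from a distribution with a density and a finite second moment, SAM converges almost surely to the cycle $\pm\frac{\eta\lambda\rho}{2-\eta\lambda}v$.*

**Proof of Thm. 7.**

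*Step 1: the valleys.* Choose a smooth $\ell:\mathbb R\to\mathbb R$ with a bounded positive derivative such that
$$
0<\inf\ell,\qquad\sup\ell<1/\eta,\qquad\ell(0)<1/(4\eta),\qquad\ell(1)>Q\,\ell(0).
$$
Let $\sigma_{\rm t}=1$, $\sigma_{\rm h}=-1$, $\Lambda=\operatorname{diag}(2,1,1)$, and
$$
E=\begin{pmatrix}0&1&1\\1&0&0\\1&0&1\end{pmatrix},\qquad J=\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix},\qquad B_k=r_k\Lambda+\sigma_k\nu E .
$$
For a constant $\omega>0$ chosen in Step 3, define
$$
H_k(s)=\ell(s)R(s)B_kR(s)^\top,\qquad R(s)=\exp(\omega\nu^{-3}sJ).
$$
These matrices are positive definite for small $\nu$. Since $J$ commutes with $\Lambda$, we have $H=\ell\Lambda$ and $H_{\rm t}-rH=O(\nu)$.

We work in the rotating frame, where the tuple is $(\ell B_k)_k$. Multiplying all radii by a constant multiplies the cycle by that constant and the drift by its square. So in Steps 2 and 3 we take $\rho_{\rm t}=1$. The parameters $\rho_{\rm h}\in[0,1]$ and $\ell\in[\inf\ell,\sup\ell]$ then range over a compact set.

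At $\nu=0$, the proof of Prop. 6 gives a bouncing cycle on the first axis. By the implicit function theorem it continues smoothly to small $\nu$, uniformly on this compact set. Write it as
$$
y=y_1v,\qquad v=(1,\nu z_2,\nu z_3),
$$
where $z_2,z_3=O(1)$ and $|y_1|$ is bounded away from zero.

*Step 2: the torque.* For ImbSAM and for either stage of SSE-SAM, $p_k=(I+\kappa_kB_k)y$. Here $\kappa_k$ is $\rho_k\ell$ divided by the gradient norm in the method's denominator. Thus $0\le\kappa_{\rm h}\le\kappa_{\rm t}$, and $\kappa_{\rm t}$ is bounded above and away from zero. Equation (4) becomes
$$
\Big(\Lambda+\sum_k\kappa_kB_k^2\Big)v=\frac{2}{\eta\ell}\,v. \tag{9}
$$
Using (9) and $a^\top Ja=0$ for every vector $a$, we get
$$
\sum_kp_k^\top JB_kp_k=y_1^2\sum_k\kappa_k^2\,(B_kv)^\top J(B_k^2v). \tag{10}
$$

Put $m=\sum_k\kappa_kr_k^2$, $d_k(c)=r_k+\sigma_kc$, $c_2=0$ and $c_3=\nu$. Direct multiplication gives $(B_kv)_1=2r_k+O(\nu^2)$ and $(B_k^2v)_1=4r_k^2+O(\nu^2)$. For $j=2,3$ it gives
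$$
(B_kv)_j=\nu\big(\sigma_k+d_k(c_j)z_j\big),\qquad (B_k^2v)_j=2\nu\sigma_kr_k+d_k(c_j)(B_kv)_j+O(\nu^3).
$$
The first row of (9) yields $2/(\eta\ell)=2+4m+O(\nu^2)$. Row $j$ then yields $z_j=z(c_j)+O(\nu^2)$, where
$$
z(c)=\frac{\sum_k\sigma_k\kappa_k\big(2r_k+d_k(c)\big)}{1+4m-\sum_k\kappa_kd_k(c)^2}.
$$

Regard the $\kappa_k$ as fixed, and define functions of $c$ by $f_k=\sigma_k+d_kz$ and $g_k=2\sigma_kr_k+d_kf_k$. Since $a^\top Jb=a_3b_2-a_2b_3$,
$$
\begin{aligned}
(B_kv)^\top J(B_k^2v)&=\nu^2\big(f_k(\nu)g_k(0)-f_k(0)g_k(\nu)\big)+O(\nu^4)\\
&=-\nu^3(f_kg_k'-f_k'g_k)(0)+O(\nu^4).
\end{aligned}
$$
From now on these functions are evaluated at $c=0$. There $f_k=\sigma_k+r_kz$ and $f_k'=\sigma_kz+r_kz'$, so
$$
f_kg_k'-f_k'g_k=\sigma_k(f_k^2-2r_kf_k')=\sigma_k\big(1+r_k^2(z^2-2z')\big).
$$
With $X=\kappa_{\rm t}r$ and $Y=\kappa_{\rm h}(1-r)$, we have
$$
z=\frac{3(X-Y)}{1+3m},\qquad z'=\frac{\kappa_{\rm t}+\kappa_{\rm h}+2z(X-Y)}{1+3m}.
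$$
Therefore (10) equals $-y_1^2\nu^3\big(\Gamma+O(\nu)\big)$, where
$$
\begin{aligned}
\Gamma&=\kappa_{\rm t}^2-\kappa_{\rm h}^2+(X^2-Y^2)(z^2-2z')\\
&=(\kappa_{\rm t}^2-\kappa_{\rm h}^2)-\tfrac23z(X+Y)(\kappa_{\rm t}+\kappa_{\rm h})-\tfrac13z^2(X^2-Y^2).
\end{aligned}\tag{11}
$$

*Step 3: the drift is positive for all the radii.* We claim that $\Gamma>0$.

Suppose first that $X\le Y$. Then $z\le0$, and each of the three terms in the last line of (11), taken with its sign, is nonnegative. If $X<Y$, the second term is positive. If $X=Y$, the first is positive, because $r<\frac12$.

Suppose next that $X>Y$. Then $0<z<(X-Y)/m$. We also have
$$
(\kappa_{\rm t}-\kappa_{\rm h})m=X^2-Y^2+\kappa_{\rm t}\kappa_{\rm h}(1-2r)\ge X^2-Y^2.
$$
Hence $z(X+Y)<\kappa_{\rm t}-\kappa_{\rm h}$, and consequently $z(X-Y)<\kappa_{\rm t}+\kappa_{\rm h}$. The two subtracted terms in (11) sum to less than $(\frac23+\frac13)(\kappa_{\rm t}^2-\kappa_{\rm h}^2)$. This proves the claim.

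Differentiating $H_k(s)$ and using Step 2, the drift is
$$
\begin{aligned}
V_\nu&=-2\omega\nu^{-3}\ell\sum_kp_k^\top JB_kp_k-\ell'\sum_kp_k^\top B_kp_k\\
&=2\omega\,\ell\,y_1^2\big(\Gamma+O(\nu)\big)-\ell'\sum_kp_k^\top B_kp_k .
\end{aligned}
$$
By compactness, $\ell y_1^2\Gamma$ has a positive lower bound and the last term is bounded. Neither bound depends on $\omega$. Fix $\omega$ large and restore the scale of the radii. For all small $\nu$, ImbSAM and both stages of SSE-SAM then satisfy
$$
V_\nu(s)\ge\rho_{\rm t}^2\qquad\text{for all }s\in\mathbb R\text{ and all }0\le\rho_{\rm h}\le\rho_{\rm t}. \tag{12}
$$
For fixed radii, $V_\nu$ converges uniformly to a bounded smooth function $V_0$ as $\nu\to0$.

*Step 4: entering the cycles.* Lying in the basin of a stable cycle is an open condition, jointly in the point and the parameters. Indeed, finitely many steps lead into a neighborhood that is attracted to the cycle for all nearby parameters.

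At $s=0$ and $\nu=0$, Lem. 11 applies because $\ell(0)<1/(4\eta)$. So almost every $y_0$ lies in the basin of the first-stage cycle, and it does so for all small $\nu$. The same holds for ImbSAM.

Now consider the transition. Let $s_\nu^*$ be the position at time $\gamma\tau$ of the first-stage solution of $\dot s=V_\nu(s)$ with $s(0)=0$. Then $s_\nu^*\to s_0^*$. The number $q=1-2\eta\ell(s_0^*)$ lies in $(-1,1)$ and is strictly decreasing in $\gamma$.

At $\nu=0$, the two stages act as SAM with radii $\rho_1=\sum_k\rho_kr_k^2$ and $\rho_2=\rho_{\rm t}r^2$. Write points of the first axis as $\big((1-q)\xi,0,0\big)$. The first-stage cycle is $\xi=\pm\rho_1/(1+q)$, and the second stage acts by
$$
\xi\mapsto q\xi-\rho_2\operatorname{sign}\xi .
$$
This orbit can reach zero at step $j\ge1$ only if
$$
q^j\rho_1=(1+q)\rho_2\sum_{i=0}^{j-1}\pm q^i
$$
for some choice of signs. Each such polynomial equation fails at $q=0$, so it has finitely many roots. We exclude the countably many corresponding values of $\gamma$.

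For every other $\gamma$, the modulus of $\xi$ evolves by the contraction $|\xi|\mapsto\big|q|\xi|-\rho_2\big|$. It converges to $\rho_2/(1+q)$, which is the second-stage cycle. By openness, for small $\nu$ both points of the first-stage cycle at $s_\nu^*$ lie in the basin of the second-stage cycle.

*Step 5: conclusion.* Fix such a $\nu$, and let $\delta\to0$. Then $\delta x_0\to0$, so Prop. 1 applies to the first stage. It applies again to the second stage, along every subsequence on which the iterate at the transition tends to one of the two cycle points. Both points give the same limit. Thus $y_T$ stays bounded and, by (12), $\delta x_T$ tends to a number $\bar s\ge\rho_{\rm t}^2\tau\ge1$.

The top eigenvalues of $H(s)$, $H_{\rm h}(s)$ and $H_{\rm t}(s)$ are constant multiples of $\ell(s)$. By (3), each of the three sharpness ratios tends to $\ell(\bar s)/\ell(0)>Q$. For ImbSAM, one application of Prop. 1 gives the same conclusion.

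SAM depends only on the total loss. By Thm. 8, its drift is a negative multiple of $\ell'>0$. Lem. 11 and Prop. 1 show that $\delta x_T$ has a negative limit, so its three sharpness ratios tend to a number below one. $\square$
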